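# Evaluating the CVaR Cost of Finite POMDP Policies from Logged Episodes with Horizon-Free Minimax Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

The CVaR cost of a POMDP policy averages, over time, the tail risk that remains inside the agent's belief. Existing guarantees for this objective either assume a correct model or give an interval that need not shrink with more data. We determine how accurately it can be estimated in a finite POMDP with an unknown model, from episodes that record states, observations and actions. For a model with $d$ table entries and a value normalized to $[0,1]$, our estimator attains, with constant probability, error
$$O\Big(\sqrt{\tfrac{d}{\alpha N\ln d}}+\tfrac{d\ln d}{\alpha N}\Big)$$
from $N$ episodes at risk level $\alpha$. The bound does not depend on the horizon. It needs no mixing, observability or likelihood-ratio condition, and the policy may be unknown. A matching lower bound shows that the minimax sample complexity is $\Theta(d/(\alpha\varepsilon^2\ln d))$ for $\alpha\le1/2$ and $\varepsilon\le c/\ln^2d$, provided the model exceeds a constant size and the effective horizon is at least logarithmic in the number of states. In this regime the value can be estimated more accurately, by a factor $\sqrt{\ln d}$, than the per-history risks that it averages. We also give an end-to-end sample bound for learning a near-optimal policy, with logarithmic dependence on the horizon.

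## 1 Introduction

Under partial observability, an agent can be exposed to a danger that it cannot rule out, even if that danger seldom materializes. Pariente and Indelman [1] measure this exposure by applying Conditional Value-at-Risk (CVaR) to the immediate cost under the belief and summing over time. Their planning guarantees, like those of [2, 3], take the model as given, and their experiments score each planner with its own particle belief. If the model is wrong, the score can be wrong too.

The last appendix of [1] therefore asks whether the value can be obtained from realized trajectories. It argues that state-action trajectories do not suffice, and brackets the value between the expected cost and a sum of marginal CVaRs. The bracket can remain almost as wide as the cost range, however many episodes are collected.

We study this question when the observations are logged as well. Three difficulties remain. Histories are exponentially numerous and rarely repeat. A learned filter multiplies estimated likelihoods along the whole history, so its errors can accumulate. Finally, CVaR has a kink, which turns noise in the filter into a first-order bias.

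Our contributions, all for finite POMDPs whose states are recorded in hindsight, are:

1. **Horizon-free evaluation.** We estimate the value of an unknown policy to accuracy $\varepsilon$ from $O\big(\frac d\alpha(\frac1{\varepsilon^2\ln d}+\frac{\ln d}{\varepsilon})\big)$ of its episodes, for every horizon (Theorem 4.1).
2. **The minimax rate.** For $\alpha\le1/2$ and $\varepsilon\le c/\ln^2 d$, this is optimal up to an absolute constant, under the size and horizon conditions of Theorem 5.1 (Corollary 5.2).
3. **Limits of filters and of model-free certificates.** Under the same conditions, every predictor of the per-history risk is less accurate by a factor of order $\sqrt{\ln d}$ in the worst case. With a known initial state and no bound on the observation alphabet, the expected-cost lower certificate of [1] cannot be improved (Proposition 5.3).
4. **End-to-end planning.** A near-optimal policy can be learned from $\tilde O(d/(\alpha\varepsilon^2))$ episodes, by a procedure that is not claimed to be computationally efficient (Theorem 6.1).

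## 2 Preliminaries

### 2.1 Conditional Value-at-Risk

For a random variable $\Xi\in[0,1]$ and $\alpha\in(0,1]$, CVaR [15] has the equivalent forms
$$\mathrm{CVaR}_\alpha(\Xi)=\min_{v}\Big\{v+\tfrac1\alpha\mathbb E(\Xi-v)^+\Big\}=\int_0^1 g\big(\Pr(\Xi>s)\big)\,ds,\tag{1}$$
where $g(u)=\min\{1,u^+/\alpha\}$.

### 2.2 Partially Observable Markov Decision Process

The state, action and observation spaces $X,A,Z$ are finite, with $n=|X|$ and $K=|Z|$. An episode starts at $x_0\sim b_0$ and runs to time $T$. Given $h_t=(a_0,z_1,\dots,a_{t-1},z_t)$, the agent draws $a_t\sim\pi_t(\cdot\mid h_t)$. Then $x_{t+1}\sim\mathcal T(\cdot\mid x_t,a_t)$ and $z_{t+1}\sim O(\cdot\mid x_{t+1})$. The belief $b_t$ is the true posterior of $x_t$ given $h_t$. The cost $c:X\times A\to[0,1]$ is known. The policy is arbitrary and may, for example, be a randomized tree search.

### 2.3 Logged Episodes

A log contains all states, observations and actions of an episode. States are available only afterwards, as in the hindsight model of Lee et al. [4].

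We call each distribution $b_0$, $\mathcal T(\cdot\mid x,a)$ and $O(\cdot\mid x)$ a *row*, and a draw from it a *query*. Row $r$ has an unknown law $\theta_r$ on $k_r$ outcomes, and
$$d=\sum_r k_r=n+nK+n^2|A|.$$
Throughout, $C$ and an unadorned $c$ denote positive absolute constants, and $\lesssim$ hides such a constant.

## 3 Problem Formulation

For known weights $w_t\ge0$ with $\sum_{t=0}^Tw_t=1$, define
$$V_\alpha^\pi=\sum_{t=0}^Tw_t\,\mathbb E\Big[\underset{x\sim b_t}{\mathrm{CVaR}_\alpha}\,[c(x,a_t)]\Big].$$
Taking $w_t\propto\gamma^t$ gives the value function of [1], normalized to $[0,1]$. We address two tasks:

1. **Evaluation.** Estimate $V_\alpha^\pi$ from independent logs of $\pi$, knowing neither the rows nor $\pi$.
2. **Planning.** Choose policies adaptively, and find one whose value is close to $V_\alpha^*=\min_\pi V_\alpha^\pi$.

It is convenient to absorb the sum over time and the integral in (1) into the episode. Draw $t\sim w$. Draw $s$ uniformly from $[0,1)$ and round it down to an element of $\{0\}\cup c(X\times A)$. Cut the episode after $a_t$, and set
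$$Y=(t,s,h_t,a_t),\qquad D=\mathbf 1\{c(x_t,a_t)>s\}.$$
Let $P^0$ be the law of this *cut episode*. Since $a_t$ is independent of $x_t$ given $h_t$, equation (1) gives
$$V_\alpha^\pi=F(P^0),\qquad F(P):=\sum_y\min\Big\{P(Y=y),\ \tfrac1\alpha P(Y=y,D=1)\Big\}.\tag{2}$$
We write $\nu_{rj}$ for the number of queries to row $r$ that return $j$, and $\nu_r=\sum_j\nu_{rj}$.

Logging observations is necessary. Suppose a hidden unit cost occurs with probability $\alpha$. Its CVaR cost is $\alpha$ under a perfect sensor and $1$ under an uninformative one. If the policy ignores the sensor, the state-action logs have the same law in both cases.

### 3.1 Comparison with Prior Guarantees

1. **Known models.** The bounds of [1, 2] control the error of a particle approximation under a uniform Rényi divergence condition. They do not account for error in the model itself.
2. **Learning the model.** Lee et al. [4] treat expected cost, with bounds polynomial in the horizon. Horizon-free sample bounds are known for expected return in fully observed MDPs [10, 11]. An expected cost is an average of observed quantities, whereas $V_\alpha^\pi$ depends on posteriors that never appear in the logs.
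3. **Nonsmooth functionals.** For a single observation, (2) is closely related to an $L_1$ distance. Such distances can be estimated from logarithmically fewer samples than are needed to learn the distributions [5, 6]. Those methods use a sum whose terms each involve one symbol. For structured distributions such as Bayesian networks, Bhattacharyya et al. [9] estimate distances by first learning the model. In (2), exponentially many terms share the same parameters, and each is a minimum of two polynomials of degree up to $2T+1$. We show that the logarithmic saving survives, uniformly in $T$, at small enough $\varepsilon$.

Several ingredients come from earlier work. Fourier debiasing of $|u|$ and moment-matching lower bounds go back to Lepski, Nemirovski and Spokoiny [7]; see also [8]. The unbiased product estimator of an exponential is the Poisson estimator [13]. Truncating visit counts is in the spirit of [10], and diverting poorly known transitions to an absorbing state is in the spirit of [12].

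Our main device is to stop episodes at a rate proportional to the estimation error of each row. This makes the filter linear in the model error up to a horizon-free remainder. It also lets us show that the large fluctuations caused by debiasing cancel across histories.

## 4 CVaR Cost Evaluation Algorithm

Given rows $q_r$ and numbers $\kappa_r\in[0,1]$, the *stopped model* generates a cut episode as follows. Each query to row $r$ stops the episode with probability $\kappa_r$, and otherwise returns a draw from $q_r$. A stopped episode has $Y=\dagger$ and $D=0$. We also write $\dagger$ for the event of stopping.

The estimator uses three batches of $N$ cut episodes. Put $\lambda=C_0\ln d$, with $C_0$ a large absolute constant, and $\Lambda=(\ln d)/8$.

**Step 1: Quotas.** From the first batch, form $\Phi_r(\tau)=\sum_{e}\min\{1,\nu_r^{e}/\tau\}$, where $e$ ranges over episodes. Let $\tau_r$ be the largest $\tau\ge1$ with $\Phi_r(\tau)\ge\lambda$, or $1$ if there is none. Set
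$$m_r=\lambda\tau_r/16,\qquad \kappa_r=\min\{1,\,500k_r/\tau_r\}.$$
Call row $r$ *active* if $\kappa_r<1$.

**Step 2: Pilot model.** For each active row, draw independent $M_r,M_r'\sim\mathrm{Poisson}(m_r)$. In the second batch, let $U_{rj}$ count outcome $j$ among the first $M_r$ queries to $r$, and let $B_{rj}$ count it among the next $M_r'$. Set
$$J_r=\{j:U_{rj}\ge\lambda\},\qquad q_{rj}=U_{rj}\Big/\sum_{j'\in J_r}U_{rj'}\quad(j\in J_r).$$
If there are too few queries or some $J_r$ is empty, output $0$. Let $Q$ be the stopped model with rows $q_r$ and stopping probabilities $\kappa_r$. Sums and products over $(r,j)$ will range over active $r$ and $j\in J_r$.

**Step 3: Pilot filter and its derivative.** Let $s_{rj}=\nu_{rj}/q_{rj}-\nu_r$. For $y\ne\dagger$ with $Q(y)>0$, define
$$p(y)=\mathbb E_Q[D\mid y],\qquad u_{rj}(y)=\mathbb E_Q[(D-p(y))\,s_{rj}\mid y],$$
$$\sigma(y)^2=\frac{\alpha^2}N+5\sum_{r,j}\frac{q_{rj}\,u_{rj}(y)^2}{m_r}.$$
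The action probabilities depend only on $y$, so they cancel from these conditional expectations. One forward-backward pass computes them without knowledge of $\pi$.

**Step 4: Debiasing.** Set $G(\dagger)=0$, and set $G(y)=1$ if $p(y)>2\alpha$. Otherwise let $\Omega=\sqrt\Lambda/\sigma(y)$ and
$$\Pi_\omega(y)=\prod_{r,j}\Big(1+\frac{\mathrm i\omega u_{rj}(y)}{m_r}\Big)^{B_{rj}},$$
$$G(y)=\frac12+\frac1{\pi\alpha}\int_0^{\Omega}\frac{\mathrm{Re}\big[(e^{-\mathrm i\omega\alpha}-1)\,e^{\mathrm i\omega p(y)}\,\Pi_\omega(y)\big]}{\omega^2}\,d\omega.\tag{3}$$

**Step 5: Averaging.** In each episode of the third batch, mark every query to row $r$ independently with probability $\kappa_r$. Also mark it if $r$ is active and its outcome is outside $J_r$. Replace $Y$ by $\dagger$ if any query is marked. Output the average of $G(Y)$ over the batch, clipped to $[0,1]$.

### 4.1 Finite-Sample Guarantee

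**Theorem 4.1 (Policy Evaluation).** *Consider any finite POMDP, policy, horizon and weights, and any $\alpha\in(0,1]$ and $\delta\in(0,1/2)$. Split $N$ independent logs into $\Theta(\ln(1/\delta))$ groups, run Steps 1–5 on each, and let $\hat V$ be the median output. With probability at least $1-\delta$,*
$$|\hat V-V_\alpha^\pi|\le C\sqrt{\frac{d\,\ln(1/\delta)}{\alpha N\ln d}}+C\,\frac{d\,\ln d\,\ln(1/\delta)}{\alpha N}.$$

*Proof sketch.* The quotas keep the stopping probability at $O(d\ln d/N)$ for every horizon. The stopping probability also bounds the remainder in the linearization of the filter (Lemma A.1). These two effects give the second term.

Formula (3) is unbiased for a band-limited version of $g$, evaluated at the linearized posterior. Its bias gives the first term. Debiasing amplifies the variance by a factor of order $d^{1/4}$. However, the scores of different rows are orthogonal martingales, so the variance after averaging over histories is only $O(d^{3/4}/(\alpha N))$. Appendix B gives the full proof. ∎

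**Remark 4.2 (Structured Models).** The proof uses only that an episode consists of logged queries to unknown rows, known random moves, and actions chosen from the visible history. Hence $d\ge2$ may be taken as the number of unknown table entries. If only the sensor is unknown, then $d=nK$. For a factored POMDP with known structure, $d$ is the total size of the conditional probability tables, although Step 3 may then be expensive.

## 5 Minimax Lower Bounds

**Theorem 5.1 (Lower Bounds).** *There are absolute constants $c,d_0>0$ with the following property. Suppose that $n\ge32$, $K\ge2$, $n(n+K)\ge d_0$, $\alpha\le1/2$, and*
$$\sum_{t\ge 2\lceil\log_Kn\rceil+2}w_t\ge\tfrac12.$$
*Let $\varepsilon\le c/\ln d$. In the worst case over POMDPs of these dimensions, the following hold.*

*(a) Estimating $V_\alpha^\pi$ to within $\varepsilon$ with probability $2/3$ requires $N\ge c\,d/(\alpha\varepsilon^2\ln d)$, even if $\pi$ is known to be the uniformly random policy.*

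*(b) For that policy, every predictor $\hat c_t(h_t,a_t)$ built from $N$ logs satisfies, on a fresh episode,*
$$\mathbb E\sum_tw_t\Big|\hat c_t(h_t,a_t)-\underset{x\sim b_t}{\mathrm{CVaR}_\alpha}[c(x,a_t)]\Big|\ge c\min\Big\{1,\sqrt{\frac d{\alpha N}}\Big\}.$$

*(c) If $|A|\ge2$, an adaptive learner that returns an $\varepsilon$-optimal policy with probability $2/3$ requires $N\ge c\,n(n+K)/(\alpha\varepsilon^2\ln d)$ episodes.*

The proof is in Appendix C.

**Corollary 5.2 (Minimax Sample Complexity).** *Under the conditions of Theorem 5.1, for $\varepsilon\le c/\ln^2d$, the number of logs necessary and sufficient to estimate $V_\alpha^\pi$ to within $\varepsilon$ with probability $2/3$ is*
$$\Theta\Big(\frac{d}{\alpha\,\varepsilon^2\,\ln d}\Big),$$
*with absolute implied constants.*

*Proof.* In this range, $d\ln d/(\alpha\varepsilon)\lesssim d/(\alpha\varepsilon^2\ln d)$. Combine Theorem 4.1 with Theorem 5.1(a). ∎

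At this sample size, part (b) says that every learned filter has worst-case per-history error $\Omega(\varepsilon\sqrt{\ln d})$. Reconstructing the risks is thus harder than estimating their average.

The next result covers arbitrarily rich observations. It adapts an argument familiar from distribution-free inference [14].

**Proposition 5.3 (Unrestricted Sensors).** *Fix a finite POMDP with a deterministic initial state, and a policy. Append to each observation an independent uniform label from $\{1,\dots,J\}$, where $n$ divides $J$. The policy ignores the label, so $V_\alpha^\pi$ is unchanged. Let $\underline V$ be any $(1-\delta)$ lower confidence bound for the CVaR cost value, based on $N$ logs and valid for all sensors on the enlarged alphabet. Then*
$$\Pr(\underline V>V_1^\pi)\le\delta+n(NT)^2/J.$$

*Proof.* Partition the labels uniformly at random into $n$ equal parts. Consider the sensor that appends a uniform label from the part assigned to the current state. It reveals the state, so its CVaR cost value is $V_1^\pi$. Under it, $\Pr(\underline V>V_1^\pi)\le\delta$.

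Now condition on the unlabelled logs and average over the partition. Under either sensor, the $NT$ labels are distinct except with probability at most $n(NT)^2/J$. Given that they are distinct, they are uniform over distinct tuples, by symmetry. The two laws of the logs are therefore within $n(NT)^2/J$ in total variation. ∎

## 6 End-to-End Planning Guarantee

The stopping argument also supports optimistic model-based learning in the style of [4, 19]. Let $\iota=3\ln(2dN(T+1))$ and $h^2(\theta,\theta')=\sum_j(\sqrt{\theta_j}-\sqrt{\theta'_j})^2$.

Before episode $e$, let $N_r^e$ be the number of logged queries to row $r$, and let $\hat\theta_r$ be their empirical law. Keep the models $\theta'$ that satisfy $h^2(\hat\theta_r,\theta_r')\le k_r\iota/N_r^e$ whenever $N_r^e>0$. Play a policy $\pi_e$ that minimizes the value jointly over policies and these models.

**Theorem 6.1 (Planning with an Unknown Model).** *For every finite POMDP whose states are revealed after each episode, and every $\alpha\in(0,1]$,*
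$$\frac1N\sum_{e=1}^N\mathbb E\big[V_\alpha^{\pi_e}-V_\alpha^*\big]\le C\,\iota\sqrt{\frac d{\alpha N}}.$$

The proof is in Appendix D. By Markov's inequality, a uniformly chosen $\pi_e$ is $\varepsilon$-optimal with probability $2/3$ after $\tilde O(d/(\alpha\varepsilon^2))$ episodes. Under the conditions of Theorem 5.1(c), this is optimal up to logarithms when $|A|$ is bounded or $K\ge n|A|$.

## 7 Conclusion

The CVaR cost of a policy in a finite POMDP can be audited without trusting the agent's model or its filter. At high accuracy, the cost of doing so is $\Theta(d/(\alpha\varepsilon^2\ln d))$ logged episodes. The horizon does not enter, the risk level enters as $1/\alpha$, and the value is easier to estimate than the per-history risks.

**Limitations and future work.** The results are theoretical and require finite tables and logged states. Evaluation is on-policy. The bounds are shown to match only for $\varepsilon\le c/\ln^2d$. Whether $O(d/(\alpha\ln d))$ episodes suffice at constant accuracy for every horizon remains open. The planning bound counts samples rather than computation, and its lower bound lacks the factor $|A|$ in the transition term.

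**Broader impact.** These results support independent audits of safety claims and quantify the data such audits need.

## Appendix A: Properties of Stopped Models

Let $P$ and $Q$ be stopped models with the same policy and stopping probabilities, and with rows $\bar\theta_r$ and $q_r$ respectively. Their finite sample space records the whole path up to its end or its stop.

Let $r_i$ be the row of the $i$th query. Set $\xi_i=\bar\theta_{r_ij}/q_{r_ij}-1$ if that query returns $j$, and $\xi_i=0$ if it stops the episode. After the episode ends, set $\xi_i=0$ and $\kappa_{r_i}=0$. Put $L_i=\prod_{l\le i}(1+\xi_l)$, with final value $L=dP/dQ$, and $S=\sum_i\xi_i$.

**Lemma A.1 (Stopping).** *Suppose that $\chi^2(\bar\theta_r\|q_r)\le\kappa_r/10$ whenever $\kappa_r<1$. Then*
$$\chi^2(P\|Q)\le\tfrac14Q(\dagger),\qquad \tfrac12Q(\dagger)\le P(\dagger)\le\tfrac32Q(\dagger),\qquad \mathbb E_Q|L-1-S|\le Q(\dagger).$$

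*Proof.* Under $Q$, the $\xi_i$ are martingale differences with conditional variances $v_i\le\kappa_{r_i}/10$. Stopping leaves the likelihood ratio unchanged, so for any function $f$,
$$\sum_i\mathbb E_Q[\kappa_{r_i}f(L_{i-1})]=\mathbb E_Q[f(L);\dagger].\tag{4}$$
Write $\chi^2=\mathbb E_Q(L-1)^2$. Orthogonality of increments, the inequality $x^2\le2+2(x-1)^2$, and (4) give
$$\chi^2=\sum_i\mathbb E_Q[L_{i-1}^2v_i]\le\tfrac15\big(Q(\dagger)+\chi^2\big).$$
This proves the first claim. The second follows from $|P(\dagger)-Q(\dagger)|\le\sqrt{\chi^2Q(\dagger)}$.

For the third, $L-1-S=\sum_i(L_{i-1}-1)\xi_i$. Lenglart's inequality [16] states that a square-integrable martingale $M$ started at $0$, with predictable quadratic variation $\langle M\rangle$, satisfies $\mathbb E\max_i|M_i|\le3\,\mathbb E\langle M\rangle^{1/2}$. Together with Cauchy–Schwarz and Doob's inequality, it gives
$$\mathbb E_Q|L-1-S|\le3\,\mathbb E_Q\Big[\max_i|L_i-1|\,\Big(\sum_iv_i\Big)^{1/2}\Big]\le6\sqrt{\chi^2\,Q(\dagger)/10}\le Q(\dagger).\qquad∎$$

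**Lemma A.2 (Perturbation of the Value).**

*(i) If $P\le P^0$ on all unstopped episodes, then $0\le F(P^0)-F(P)\le P(\dagger)/\alpha$.*

*(ii) For any two laws, $|F(P)-F(Q)|\le2\sqrt{\chi^2(P\|Q)/\alpha}$.*

*Proof.* For (i), the term of (2) indexed by $y\neq\dagger$ decreases by an amount in $[0,(P^0(y)-P(y))/\alpha]$. The term indexed by $\dagger$ is zero.

For (ii), write $F(P)=\min_E\mathbb E_Pf_E$, where
$$f_E=\mathbf 1\{Y\in E\}+\alpha^{-1}D\,\mathbf 1\{Y\notin E\}\le1/\alpha.$$
The triangle inequality in $\ell_2$ gives
$$\big|\sqrt{\mathbb E_Pf_E}-\sqrt{\mathbb E_Qf_E}\big|\le\|\sqrt P-\sqrt Q\|_2/\sqrt\alpha\le\sqrt{\chi^2(P\|Q)/\alpha}.$$
Minimize over $E$ and use $F\le1$. ∎

## Appendix B: Proof of Theorem 4.1

We analyze one run with batches of size $N$.

### B.1 Quotas and the Pilot Model

Generate the second batch by reading the answers to its queries from independent infinite i.i.d. sequences, one for each row. Define $U$ and $B$ from these sequences, whether or not the batch reads far enough. Given the first batch, all $U_{rj}$ and $B_{rj}$ are then independent Poisson variables with means $m_r\theta_{rj}$. We analyze this ideal estimator. It equals the actual one unless the second batch has too few queries.

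Let $\varphi_r(\tau)=\mathbb E_{P^0}\min\{1,\nu_r/\tau\}$ and $\bar\theta_r=\theta_r(\cdot\mid J_r)$.

**Lemma B.1.** *With probability at least $0.95$, the second batch has enough queries, $\varphi_r(\tau_r)\le2\lambda/N$ for every row, and every active row satisfies*
$$\theta_r(J_r^c)\le\frac{\kappa_r}2,\qquad\theta_{rj}\le5q_{rj}\ \ (j\in J_r),\qquad\max\{\chi^2(\bar\theta_r\|q_r),\,\chi^2(q_r\|\bar\theta_r)\}\le\frac{\kappa_r}{10}.\tag{5}$$

*Proof.* Fix a row and drop its index from everything except $\tau_r$. The function $\varphi$ is continuous and decreases to $0$. For fixed $\tau$, $\Phi(\tau)$ is a sum of $N$ independent $[0,1]$-valued variables with total mean $N\varphi(\tau)$.

*Quotas.* If $\varphi(1)\le2\lambda/N$, the upper bound on $\varphi(\tau_r)$ is immediate. Otherwise choose $\tau_+$ with $\varphi(\tau_+)=2\lambda/N$. By the Chernoff bound, $\Phi(\tau_+)\ge\lambda$ except with probability $e^{-\lambda/4}$. Then $\tau_r\ge\tau_+$, which gives the upper bound.

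Let $\tau_-$ be the smallest $\tau\ge1$ with $\varphi(\tau)\le\lambda/(2N)$. Except with probability $e^{-\lambda/6}$, we have $\Phi(\tau_-)<\lambda$. An active row then has $\tau_r<\tau_-$, so $\varphi(\tau_r)>\lambda/(2N)$. By another Chernoff bound, the second batch contains at least $\lambda\tau_r/4=4m$ queries to it, except with probability $e^{-\lambda/16}$. Also $M+M'\le4m$ except with probability $e^{-2m/3}$, and $m\ge\lambda$.

*Pilot.* Put $\beta_j=m\theta_j$. By Bernstein's inequality, except with probability $2e^{-\lambda/35}$ for each $j$,
$$|U_j-\beta_j|\le\tfrac14\sqrt{\lambda(\beta_j+\lambda)}\le\tfrac14(\beta_j+\lambda).$$
For $j\notin J$ this gives $\beta_j<5\lambda/3$, so $\theta(J^c)\le5k\lambda/(3m)\le\kappa/2$. In particular, $J$ is nonempty. For $j\in J$ it gives $\beta_j\ge3\lambda/5$, and hence
$$\beta_j/3\le U_j\le5\beta_j/3,\qquad(U_j-\beta_j)^2\le\lambda\beta_j/6.$$
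Let $\bar\beta=\sum_{J}\beta_j\in[m/2,m]$ and $\bar U=\sum_JU_j\in[\bar\beta/3,5\bar\beta/3]$. Then $\theta_j\le3q_j\bar U/m\le5q_j$. Since $\chi^2(a\|b)=\min_v\sum_j(a_j-vb_j)^2/b_j$,
$$\chi^2(q\|\bar\theta)\le\frac{\bar\beta}{\bar U^2}\sum_J\frac{(U_j-\beta_j)^2}{\beta_j}\le\frac{3k\lambda}m,\qquad\chi^2(\bar\theta\|q)\le\frac{\bar U}{\bar\beta^2}\sum_J\frac{(U_j-\beta_j)^2}{U_j}\le\frac{3k\lambda}m.$$
Finally, $3k\lambda/m=48k/\tau_r\le\kappa/10$. The total failure probability is at most $6de^{-\lambda/35}\le0.05$ for large $C_0$. ∎

From now on, condition on a first batch and counts $U$ that satisfy (5) and the bound on $\varphi_r(\tau_r)$. We do not condition on having enough queries. The counts $B$ and the third batch therefore keep their laws and remain independent.

### B.2 The Effect of Stopping

Let $P$ be the stopped model with rows $\bar\theta_r$. Let $P^-$ be the law of the marked episodes of Step 5, and put $\Delta=P^-(\dagger)$. Lemma A.1 applies to $(P,Q)$ in both orders.

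**Lemma B.2.** *On unstopped episodes, $P^-\le P\le P^0$. Moreover,*
$$P(\dagger)\le\Delta\lesssim\frac{d\lambda}N,\qquad Q(\dagger)\le2\Delta,\qquad\varrho:=\max_{r\text{ active}}\frac{\mathbb E_Q\nu_r}{m_r}\lesssim\frac{\sqrt d}N.$$

*Proof.* For an active row and $j\in J_r$, (5) gives
$$(1-\kappa_r)\theta_{rj}\le(1-\kappa_r)\bar\theta_{rj}\le(1-\kappa_r/2)\theta_{rj}.\tag{6}$$
This proves the ordering and $P(\dagger)\le\Delta$. Lemma A.1 then gives $Q(\dagger)\le2\Delta$.

A query to an active row is marked with conditional probability at most $3\kappa_r/2$. So some query to that row is marked with probability at most
$$P^0(\nu_r>\tau_r)+\tfrac32\kappa_r\,\mathbb E_{P^0}\min\{\nu_r,\tau_r\}\le751k_r\varphi_r(\tau_r).$$
An inactive row is queried with probability at most $\tau_r\varphi_r(\tau_r)\le500k_r\varphi_r(\tau_r)$. Summing over rows bounds $\Delta$.

Fix an active row $r$. By (6), the $P$-probability of making an $l$th query to $r$ is at most $(1-\kappa_r/2)^{l-1}P^0(\nu_r\ge l)$. Since $2/\kappa_r\le\tau_r$,
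$$\sum_iP(r_i=r)\le\mathbb E_{P^0}\min\{\nu_r,2/\kappa_r\}\le\tau_r\varphi_r(\tau_r)\le32m_r/N.$$
Apply the inequality $x\le1+\sqrt d+(x-1)^2/(4\sqrt d)$ to $x=1/L_{i-1}$, and use (4) with $P$ and $Q$ exchanged:
$$\mathbb E_Q\nu_r\le\sum_i\mathbb E_P\big[L_{i-1}^{-1};\,r_i=r\big]\le(1+\sqrt d)\frac{32m_r}N+\frac{\chi^2(Q\|P)}{4\sqrt d\,\kappa_r}.$$
The bound on $\varrho$ follows from $\chi^2(Q\|P)\le\Delta/4$ and $\kappa_rm_r\ge\lambda$. ∎

Let $p^*(y)=\mathbb E_P[D\mid y]$. Sums over $y$ below exclude $\dagger$. Since $F(P)=\sum_yP(y)g(p^*(y))$, Lemmas A.2(i) and B.2 give
$$\Big|V_\alpha^\pi-\sum_yP^-(y)\,g(p^*(y))\Big|\le2\Delta/\alpha.\tag{7}$$

### B.3 Linearizing the Filter

Let $\mathcal Y=\{y\ne\dagger:Q(y)>0,\ p(y)\le2\alpha\}$ and $\mu(y)=\sum_{r,j}\theta_{rj}u_{rj}(y)$. Define $\tilde g(y)=g(p(y)+\mu(y))$ on $\mathcal Y$, and $\tilde g(y)=1$ elsewhere.

**Lemma B.3.** $\ \sum_yP^-(y)\,|\tilde g(y)-g(p^*(y))|\lesssim\Delta/\alpha$.

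*Proof.* Put $S'=\sum_{r,j}\theta_{rj}s_{rj}=\sum_i\theta_{r_i}(J_{r_i})\,\xi_i$, where only active rows contribute. By (4) and (5),
$$\mathbb E_Q|S-S'|\le\sum_i\mathbb E_Q[\kappa_{r_i}\sqrt{v_i}]\le Q(\dagger).$$
Define
$$R(y)=\mathbb E_Q[(L-1)^2\mid y],\qquad R'(y)=\mathbb E_Q\big[|L-1-S'|\ \big|\ y\big].$$
Lemmas A.1 and B.2 give $\mathbb E_QR\le\Delta/2$ and $\mathbb E_QR'\le4\Delta$.

Fix $y$, and let $\ell=P(y)/Q(y)=\mathbb E_Q[L\mid y]$. Bayes' rule gives
$$a:=\ell\,(p^*-p)=\mathbb E_Q[(D-p)(L-1)\mid y].$$
Also $\mu=\mathbb E_Q[(D-p)S'\mid y]$. Hence
$$|a-\mu|\le R',\qquad|a|\le\sqrt{pR},\qquad|\ell-1|\le\sqrt R.$$

We claim that $|p^*-p-a|=|1-\ell|\,|p^*-p|\le2R$. If $\ell\ge1/2$, this follows from $|p^*-p|\le2|a|$. If $\ell<1/2$, it follows from $|1-\ell|\le2(1-\ell)^2$. As $g$ is $1/\alpha$-Lipschitz, the error $f(y):=|\tilde g(y)-g(p^*(y))|$ is at most $(2R+R')/\alpha$ on $\mathcal Y$.

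Outside $\mathcal Y$, the error vanishes unless $p^*<\alpha<p/2$. In that case $\ell p/2\le|a|\le\sqrt{pR}$, so $R\ge\ell^2\alpha/2$. Thus $R\ge\alpha/8$ if $\ell\ge1/2$, while $R\ge1/4$ if $\ell<1/2$. In all cases, $f\le\min\{1,(8R+R')/\alpha\}$.

Finally, $P^-\le P$ and $\ell\le2+(\ell-1)^2/4$, so
$$\sum_yP^-(y)f(y)\le\sum_yQ(y)\big(2f(y)+R(y)/4\big)\lesssim\Delta/\alpha.\qquad∎$$

### B.4 Debiasing One History

**Lemma B.4.** *For $y\in\mathcal Y$, with expectations and norms taken over $B$,*
$$|\mathbb EG(y)-\tilde g(y)|\le\frac{\sigma(y)}{\alpha\sqrt\Lambda},\qquad\|G(y)\|_2\le3e^\Lambda.$$
*Increasing $B_{rj}$ by one changes $G(y)$ by $W(y)\,u_{rj}(y)/m_r$, where $W(y)$ does not depend on $(r,j)$ and $\|W(y)\|_2\le3e^\Lambda/\alpha$.*

*Proof.* Define
$$\psi(v)=\frac2\pi\int_0^\Omega\frac{1-\cos\omega v}{\omega^2}\,d\omega.$$
The same integral over $(0,\infty)$ equals $|v|$, so $0\le|v|-\psi(v)\le4/(\pi\Omega)$. Also $\psi'(v)=\frac2\pi\int_0^{\Omega v}\frac{\sin x}x\,dx$, so $|\psi'|\le2$.

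Since $g(v)=\frac12+\frac{|v|-|v-\alpha|}{2\alpha}$, the function $g_\Omega(v)=\frac12+\frac{\psi(v)-\psi(v-\alpha)}{2\alpha}$ satisfies
$$|g_\Omega-g|\le\frac2{\pi\alpha\Omega},\qquad|g_\Omega|\le2,\qquad|g_\Omega'|\le\frac2\alpha.$$

The Poisson generating function and $\theta_{rj}\le5q_{rj}$ give
$$\mathbb E\Pi_\omega=e^{\mathrm i\omega\mu},\qquad\mathbb E|\Pi_\omega|^2=\exp\Big(\omega^2\sum_{r,j}\frac{\theta_{rj}u_{rj}^2}{m_r}\Big)\le e^{\omega^2\sigma^2}.$$
Using $e^x-1\le xe^x$, we obtain, for $0\le\omega\le\Omega$,
$$\|\Pi_\omega-e^{\mathrm i\omega\mu}\|_2\le\omega\sigma e^{\Lambda/2}.\tag{8}$$

Replacing $\Pi_\omega$ by its mean in (3) gives $g_\Omega(p+\mu)$. By (8) and $|e^{-\mathrm i\omega\alpha}-1|\le\omega\alpha$, the remaining integral converges absolutely in $L^2$. It has mean zero and norm at most $\Omega\sigma e^{\Lambda/2}/\pi\le e^\Lambda$. This proves the first two claims.

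Increasing $B_{rj}$ multiplies $\Pi_\omega$ by $1+\mathrm i\omega u_{rj}/m_r$. The increment of $G$ therefore has the stated form, with
$$W=\frac1{\pi\alpha}\int_0^\Omega\frac{\mathrm{Re}\big[\mathrm i(e^{-\mathrm i\omega\alpha}-1)\,e^{\mathrm i\omega p}\,\Pi_\omega\big]}\omega\,d\omega.$$
Replacing $\Pi_\omega$ by its mean gives $g_\Omega'(p+\mu)$. By (8) and $|e^{-\mathrm i\omega\alpha}-1|\le2$, the remainder has norm at most $2\Omega\sigma e^{\Lambda/2}/(\pi\alpha)\le e^\Lambda/\alpha$. ∎

### B.5 Averaging over Histories

For any coefficients $a_{rj}$, the sum $\sum_{r,j}a_{rj}q_{rj}s_{rj}$ is the final value of a $Q$-martingale. A query to $r$ that returns $j$ contributes $a_{rj}-\sum_{j'}q_{rj'}a_{rj'}$. Hence
$$\mathbb E_Q\Big(\sum_{r,j}a_{rj}q_{rj}s_{rj}\Big)^2\le\sum_r\mathbb E_Q[\nu_r]\sum_jq_{rj}a_{rj}^2.\tag{9}$$
Let $\bar G=\sum_yP^-(y)G(y)$, which is a function of $B$. We use repeatedly that $\sum_yP^-(y)^2/Q(y)\le1+\chi^2(P\|Q)\le2$.

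**Bias.** On $\mathcal Y$, Cauchy–Schwarz gives $u_{rj}(y)^2\le2\alpha\,\mathbb E_Q[s_{rj}^2\mid y]$. By (9), $q_{rj}\mathbb E_Qs_{rj}^2\le\mathbb E_Q\nu_r$. Active rows have $k_r/m_r\le\kappa_r/\lambda$, and (4) gives $\sum_r\kappa_r\mathbb E_Q\nu_r\le Q(\dagger)$. Therefore
$$\sum_{y\in\mathcal Y}Q(y)\sigma(y)^2\le\frac{\alpha^2}N+\frac{10\,\alpha\,Q(\dagger)}\lambda\lesssim\frac{\alpha d}N.$$
Lemma B.4 and Cauchy–Schwarz now give
$$\Big|\mathbb E\bar G-\sum_yP^-(y)\tilde g(y)\Big|\le\sum_{y\in\mathcal Y}\frac{P^-(y)\,\sigma(y)}{\alpha\sqrt\Lambda}\lesssim\sqrt{\frac d{\alpha N\Lambda}}.\tag{10}$$

**Variance.** For fixed $B$, define
$$f=\mathbf 1\{Y\in\mathcal Y\}\,\frac{P^-(Y)}{Q(Y)}\,W(Y)\,(D-p(Y)),\qquad\zeta_{rj}=\mathbb E_Q[f\,s_{rj}].$$
Increasing $B_{rj}$ by one changes $\bar G$ by $\zeta_{rj}/m_r$.

The Poisson Poincaré inequality [17] states that a square-integrable function $H$ of independent Poisson variables satisfies $\mathrm{Var}\,H(B)\le\sum_l\mathbb E[B_l]\;\mathbb E\big(H(B+e_l)-H(B)\big)^2$, where $e_l$ is a unit vector. Thus
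$$\mathrm{Var}\,\bar G\le5\,\mathbb E\Gamma,\qquad\Gamma:=\sum_{r,j}q_{rj}\zeta_{rj}^2/m_r.$$
Take $a_{rj}=\zeta_{rj}/m_r$ in (9). Then
$$\Gamma=\mathbb E_Q\Big[f\sum_{r,j}a_{rj}q_{rj}s_{rj}\Big]\le\sqrt{\mathbb E_Qf^2}\,\sqrt{\varrho\,\Gamma},$$
so $\Gamma\le\varrho\,\mathbb E_Qf^2$. On $\mathcal Y$ the conditional variance of $D$ is at most $2\alpha$, so Lemma B.4 gives $\mathbb E\,\mathbb E_Qf^2\le36e^{2\Lambda}/\alpha$. By Lemma B.2 and $e^{2\Lambda}=d^{1/4}$,
$$\mathrm{Var}\,\bar G\lesssim\frac{d^{3/4}}{\alpha N}.\tag{11}$$

### B.6 Completing the Proof

Given $B$, the average in Step 5 has mean $\bar G$. By Lemma B.4, its mean squared distance from $\bar G$ is at most $9d^{1/4}/N$. Combine this with (7), Lemma B.3, (10) and (11). Since $d^{3/4}\lesssim d/\ln d$, the conditional expected error of the ideal estimator is at most
$$C\sqrt{\frac d{\alpha N\ln d}}+C\,\frac{d\ln d}{\alpha N}.$$
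Clipping does not increase the error. By Markov's inequality and Lemma B.1, one actual run has error at most twenty times this bound with probability at least $0.9$.

Hoeffding's inequality for the median of $\Theta(\ln(1/\delta))$ independent runs gives the theorem. If there are too few logs to form the batches, the claimed bound exceeds $1$, and any output in $[0,1]$ satisfies it. ∎

## Appendix C: Proof of Theorem 5.1

### C.1 Construction

Let $s=\lfloor n/16\rfloor\ge2$ and $l=\lceil\log_Ks\rceil$. Write the integers $0,\dots,s-1$ with $l$ digits in base $K$. They have at most $2s+l+1\le3s$ prefixes.

The state starts at the empty prefix and descends the prefix tree to a uniformly random leaf $i$. Each node emits its last digit, so the agent learns $i$. The next state is $(i,I)$, where $I\sim\mathrm{Bernoulli}(\alpha)$ is hidden. There are two variants.

- **Sensor variant.** State $(i,I)$ emits one of $2\lfloor K/2\rfloor$ symbols and moves to an absorbing state labelled $I$. The *context* is $i$.
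- **Transition variant.** State $(i,I)$ emits a fixed symbol. Under action $a$ it moves to a state $(j,I)$ of a second prefix tree, where $j$ is one of $2\lfloor s/2\rfloor$ integers. The digits of $j$ are then emitted and deleted one at a time, ending in an absorbing state labelled $I$. The *context* is $(i,a)$, and $j$ plays the role of the symbol.

Both absorbing states emit the same fixed symbol. The one with $I=1$ has cost $1$, and all other states have cost $0$. At most $11s<n$ states are used. Absorption occurs at a fixed time no later than $2l+2$, so the times spent absorbed have total weight $\bar w\ge1/2$.

Pair the symbols within each context, and call a context together with a pair a *coin*. In either variant, the pair is chosen uniformly. If $I=0$, the two sides of the pair are equally likely. If $I=1$, side $\epsilon=\pm1$ of coin $b$ has probability $(1+\epsilon\xi_b)/2$, where $\xi_b\in[-1,1]$ is unknown.

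Under the uniformly random policy, each episode uses a uniformly random coin. Choose the variant with more coins. Their number $M$ satisfies $cd\le M\le d$.

Apart from irrelevant actions, the final history records the coin and the side. The pair $(b,\epsilon)$ has probability $(1+\alpha\epsilon\xi_b)/(2M)$, and its joint probability with $I=1$ is $\alpha(1+\epsilon\xi_b)/(2M)$. By (2),
$$V_\alpha^\pi=\bar w\Big(1-\frac{1-\alpha}{2M}\sum_b|\xi_b|\Big).\tag{12}$$
The logs depend on $\xi$ only through the flips with $I=1$. The number $N_b$ of such flips of coin $b$ is binomial, with mean $\bar m=\alpha N/M$.

### C.2 Proof of Part (a)

We use the following consequence of [8, Lemma 1] and Bernstein's theorem on polynomial approximation of $|x|$. There is $c_0>0$ such that, for every even $k\ge2$, there are two probability measures on $[-1,1]$ whose moments agree up to order $k$ and whose first absolute moments differ by at least $c_0/k$.

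Take an even $k\in[4\ln M,4\ln M+2]$ and put $\eta=32k\varepsilon/c_0$. The assumption on $\varepsilon$ ensures $\eta\le1$. Scale the two measures by $\eta$, and draw the $\xi_b$ independently from one of them. This defines two priors.

By (12), the two prior means of $V_\alpha^\pi$ differ by at least $c_0\eta/(8k)=4\varepsilon$. Under either prior, Chebyshev's inequality shows that $V_\alpha^\pi$ deviates from its mean by $\varepsilon$ or more with probability at most $\eta^2/(4M\varepsilon^2)=O(k^2/M)$. This is at most $0.05$ when $d_0$ is large. An estimator as in (a) therefore yields a test between the priors whose two error probabilities sum to at most $2/3+0.1$.

Relative to fair flips, $m$ flips of one coin have density
$$\prod_{i\le m}(1+\epsilon_i\xi)=\sum_{E\subseteq\{1,\dots,m\}}\xi^{|E|}\prod_{i\in E}\epsilon_i.$$
By Parseval's identity and moment matching, the two mixtures for that coin are within total variation distance $\big(\sum_{j>k}\binom mj\eta^{2j}\big)^{1/2}$. The coins are independent given the counts, and $\mathbb E\binom{N_b}j\le\bar m^j/j!$.

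Suppose that $\bar m\eta^2\le k/e^2$. By Jensen's inequality, the total variation distance between the two laws of the logs is then at most
$$M\Big(\sum_{j>k}\frac{(\bar m\eta^2)^j}{j!}\Big)^{1/2}\le M\Big(\sum_{j>k}e^{-j}\Big)^{1/2}\le Me^{-k/2}\le\frac1M.$$
This contradicts the existence of the test. Hence
$$N>\frac{Mk}{e^2\alpha\eta^2}\ge\frac{c\,d}{\alpha\varepsilon^2\ln d}.$$

### C.3 Proof of Part (b)

Draw the $\xi_b$ independently and uniformly from $\{\pm\eta\}$, with $\eta=\frac14\min\{1,\bar m^{-1/2}\}$. After absorption, the CVaR cost at history $(b,\epsilon)$ is $1$ if $\epsilon\xi_b>0$. Otherwise it is $(1-\eta)/(1-\alpha\eta)\le1-\eta/2$.

Changing one sign changes the law of the logs by a KL divergence of at most $3\bar m\eta^2\le3/16$. By Pinsker's inequality, the total variation distance is at most $1/2$. Every predictor therefore has average absolute error at least $\eta/8$ at that history.

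Each of the $2M$ pairs $(b,\epsilon)$ has probability at least $1/(4M)$ under every model. The weighted error is thus at least $\bar w\eta/16$, which proves (b).

### C.4 Proof of Part (c)

In the transition variant, let all actions share the same rows. The better of the two variants then has $M\ge c\,n(n+K)$ coins, and actions do not affect it. Use the priors of part (a) with $2\varepsilon$ in place of $\varepsilon$.

At the root, let one action lead to a new absorbing state. Choose its cost so that the value of this branch is the midpoint of the two prior means. This cost lies in $[0,1]$, because the midpoint is at most $\bar w$.

With prior probability at least $0.95$, the values of the two branches differ by more than $2\varepsilon$, and the better branch identifies the prior. An $\varepsilon$-optimal policy must then choose that branch with probability greater than $1/2$.

Any $N$ adaptive episodes can be simulated from $N$ logs of the original construction. A successful learner therefore yields the test considered in part (a), and the same calculation gives the claim. ∎

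## Appendix D: Proof of Theorem 6.1

**Confidence sets.** The empirical law of $m$ samples on $k$ outcomes satisfies $\Pr(\mathrm{KL}(\hat\theta\|\theta)>v)\le(m+1)^ke^{-mv}$ [18, Theorem 11.2.1]. Represent each row by an i.i.d. sequence, as in Appendix B.1. Use $h^2\le\mathrm{KL}$ and a union bound over rows and over $m\le N(T+1)$. With probability at least $1-1/N$, the true model $\theta$ is kept in every episode. Work on this event.

**One episode.** Let $\theta'$ be the optimistic model in episode $e$. Then $h^2(\theta_r,\theta_r')\le4k_r\iota/N_r^e$ whenever $N_r^e>0$. Set
$$q_r=\tfrac12(\theta_r+\theta_r'),\qquad\kappa_r=\min\{1,\,40k_r\iota/N_r^e\},$$
with $\kappa_r=1$ if $N_r^e=0$. Both $\chi^2(\theta_r\|q_r)$ and $\chi^2(\theta_r'\|q_r)$ equal
$$\sum_j\frac{(\theta_{rj}-\theta'_{rj})^2}{2(\theta_{rj}+\theta'_{rj})}\le h^2(\theta_r,\theta_r').$$

Let $P,P',Q$ be the stopped models under $\pi_e$ with rows $\theta,\theta',q$, and put $\Delta_e=P(\dagger)$. Lemma A.1 applies to $(P,Q)$ and to $(P',Q)$. It gives $Q(\dagger)\le2\Delta_e$ and $P'(\dagger)\le3\Delta_e$, and bounds both $\chi^2(P\|Q)$ and $\chi^2(P'\|Q)$ by $\Delta_e/2$.

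By optimism, the value of $\pi_e$ under $\theta'$ is at most $V_\alpha^*$. Lemma A.2 therefore gives
$$V_\alpha^{\pi_e}-V_\alpha^*\le\min\Big\{1,\ \frac{4\Delta_e}\alpha+4\sqrt{\frac{\Delta_e}{2\alpha}}\Big\}\le5\sqrt{\frac{\Delta_e}\alpha}.$$

**Summation.** Let $\nu_r^e$ count the queries to $r$ in the full episode $e$. The stopping decisions are independent of the episode, and cutting only removes queries. So, whether or not the confidence event holds,
$$\Delta_e\le40\,\iota\sum_rk_r\,\mathbb E\big[\min\{1,\nu_r^e/N_r^e\}\ \big|\ \text{earlier episodes}\big],$$
with the convention $0/0=0$. Since $\min\{1,x\}\le2\ln(1+x)$ and $N_r^{e+1}=N_r^e+\nu_r^e$,
$$\sum_e\min\{1,\nu_r^e/N_r^e\}\le1+2\ln\big(N(T+1)\big).$$
Hence $\sum_e\mathbb E\Delta_e\lesssim d\iota^2$. Cauchy–Schwarz now gives
$$\sum_e\mathbb E\big[V_\alpha^{\pi_e}-V_\alpha^*\big]\le1+C\iota\sqrt{dN/\alpha},$$
where the first term accounts for failure of the confidence sets. Dividing by $N$ completes the proof. ∎
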